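# Sharp minimax bounds for conditional distribution single-index models under marginally independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

A censored single-index model is studied when the only restriction on the dependence structure of the censoring is that the lifetime and the censoring time are marginally independent. The covariates are assumed to be bounded and to have a density. The conditional density of the lifetime, relative to its marginal law $F$, is assumed to be smooth in the index, bounded above and below, and to have a nonconstant limit at time zero. The index is then identified. If the censoring law satisfies $G\sim\gamma F^\kappa$ at zero, the local minimax rate is $n^{-\kappa/(2\kappa+1)}$, which is $n^{-1/3}$ when both laws have positive densities there. The exact asymptotic minimax length of an equal-tailed confidence interval is found for any linear combination of the coefficients. A procedure that does not know the link, $\kappa$ or $\gamma$ comes arbitrarily close to this length when its tuning constant is large. The lower bound persists if the censoring time is also independent of the covariates.

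*Keywords:* credit risk, dependent censoring, minimax lower bound, survival analysis

## 1. Motivation and background

In a conditional distribution single-index model, the covariates act on a lifetime through one linear combination. In credit risk the lifetime is the time to default, the combination is a score, and loans that are repaid or still running are censored. How well the score can be estimated depends on what is assumed about the censoring.

Let $Z\sim F$ and $C\sim G$ be the positive lifetime and censoring time. Let $X=(X^{(1)},W')'\in\mathbb R^d$, $d\ge2$, be the covariates, with law $P_X$. The data are $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(Z,C)$ and $\delta=1_{\{Z\le C\}}$. The model is

$$\mathbb P(Z\in dz\mid X)=q_0(z,\theta_0'X)\,F(dz),\qquad \theta_0=(1,\beta_0')',\tag{1}$$

with an unknown link $q_0$. Consider four assumptions.

A0: $C$ and $X$ are independent.

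A1: $C$ and $Z$ are independent.

A2: $C$ and $Z$ are independent given $X$.

A3: $\delta$ and $X$ are independent given $Z$.

Under regularity conditions, Bouaziz and Lopez [2] obtained a root-$n$ estimator from A1 and A3, the assumptions of Stute [16]. Strzalkowska-Kominiak and Cao [15] proposed a maximum likelihood estimator under A1–A3. Zhao, Ma and Lu [18] attained the semiparametric efficiency bound under A2.

The simulations in [15] single out A1 as the assumption that matters, and the conclusions of that paper assert that A0 and A1 imply A2. This suggests that root-$n$ estimation might extend to A1, or at least to A0 and A1. The implication is false (Example 1), and we show that no other estimator can provide the extension. Nevertheless, A1 alone can identify the index, and we determine how accurately the index can then be estimated.

Without assumptions on the censoring, one generally obtains only bounds [10, 17]. Point identification has been derived from support conditions in median regression [9], and from a copula structure combined with restrictions on the covariate effects [4, 14]. To our knowledge, neither a consistent estimator nor a lower bound was available for (1) under A1 alone.

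Several ideas used below come from earlier work. Identification from durations near zero appears in Heckman and Honoré [4]. It leads to slow rates for the shape parameter of Weibull mixtures [5, 7], and [17] observes that early times often give tighter bounds. Our optimality criterion and the duality between least favourable pairs and clipped scores are those of Huber [6] and Rieder [12]; see [13] for bounded influence functions in semiparametric models. Choosing weights that trade worst-case bias against standard error follows [1, 3].

The new step connects these tools to A1. About $nF(t)$ failures occur before time $t$. Under A1, censoring hides on average a fraction of at most $G(t)$ of them, whichever subjects it selects. Balancing $(nF(t))^{-1/2}$ against $G(t)$ gives the rate. Conversely, a small change of index can be concealed at all later times without violating A0 or A1.

Section 2 treats identification and Section 3 defines the estimator. Section 4 states the minimax results, Section 5 evaluates the constant, and Section 6 concludes. The remaining proofs are in Appendices A and B.

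## 2. Identification

Write $\theta=(1,\beta')'$ and $U=\theta_0'X$, and assume:

B1: $X$ has a Lebesgue density on $[-1,1]^d$. The functions $F$ and $G$ are continuous, and positive on $(0,\infty)$. The vector $\beta_0$ is interior to a known compact box.

Let $\Theta$ be the corresponding set of vectors $\theta$, and let $\mathcal U$ be a compact interval containing all values $\theta'x$. A link $q$ with index $\theta$ is normalized so that $\int q(z,u)F(dz)=1$ for all $u\in\mathcal U$ and $Eq(z,\theta'X)=1$ for all $z$.

A dot denotes a derivative in $u$. Let $\mathcal L_M$ consist of the functions $\ell:\mathcal U\to[1/M,M]$ for which $\dot\ell$ is bounded by $M$ and is $M$-Lipschitz. This set is convex and compact in $C^1(\mathcal U)$, so uniform convergence within it implies uniform convergence of derivatives.

B2: $q_0(z,\cdot)\in\mathcal L_{M/2}$ for all $z$, where $M$ is known.

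Let $P_0$ be the law under which (1) holds and $C$ is independent of $(X,Z)$. It satisfies A0–A3. Set $\varepsilon(z)=\sup_u|\dot q_0(z,u)|$, the size of the covariate effect at time $z$.

**Theorem 1.** *Assume (1), B1 and B2.*

*a) Suppose that A1 holds and that, as $z\downarrow0$, $\varepsilon(z)/G(z)\to\infty$ and $(q_0(z,\cdot)-1)/\varepsilon(z)$ converges uniformly to some $\ell\in C^1(\mathcal U)$ with $\mathbb P(\dot\ell(U)\ne0)>0$. Then every single-index law that satisfies A1 and gives the same distribution of the data has index $\theta_0$.*

*b) Suppose that $\varepsilon(z)=O(G(z))$ as $z\downarrow0$. Then every $\theta\in\Theta$ near $\theta_0$ is the index of a law that satisfies A0 and A1 and gives the same distribution of the data as $P_0$.*

Two lemmas are needed, both under B1.

**Lemma 1.** *Let $\ell\in C^1(\mathcal U)$ and $\mathbb P(\dot\ell(U)\neq0)>0$. If $\theta\ne\theta_0$, then $\ell(U)$ is not almost surely a function of $\theta'X$. If $v\ne0$, then $v'W\dot\ell(U)$ is not almost surely a function of $U$.*

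*Proof.* Both $(U,\theta'X)$ and $(U,v'W)$ have densities on $\mathbb R^2$. For measurable $g$, the sets $\{(u,y):\dot\ell(u)\ne0,\ \ell(u)=g(y)\}$ and $\{(u,y):\dot\ell(u)\ne0,\ y\dot\ell(u)=g(u)\}$ each have countable sections in one direction. Hence they are Lebesgue null. $\square$

Fix $\tau$ with $0<F(\tau)<1$, and put

$$G_\tau(z)=G(z\wedge\tau),\qquad \chi(z)=\frac{1_{\{z>\tau\}}}{1-F(\tau)}.$$

Call a bounded function $\Lambda(z,x)$ *centred* if $\int\Lambda(z,x)F(dz)=0$ for all $x$ and $E\Lambda(z,X)=0$ for all $z$.

**Lemma 2.** *Let $\bar q-1$ and $\Lambda$ be centred, with $\Lambda/G_\tau$ bounded. Suppose that, for some $\eta>0$,*

$$\bar q\ge\eta,\qquad \bar q+\frac{\Lambda}{G_\tau}\ge\eta,\qquad \sup_x\int\frac{|\Lambda(z,x)|}{G_\tau(z)}F(dz)\le\eta(1-F(\tau)).\tag{2}$$

*Then there is a law with marginals $P_X,F,G$, satisfying A0 and A1, under which $Z$ has conditional $F$-density $\bar q+\Lambda$ given $X$. Its data are distributed as if this density were $\bar q$ and $C$ were independent of $(X,Z)$.*

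*Proof.* Set

$$H_0(z,x,c)=\frac{\Lambda(z,x)1_{\{c<z\wedge\tau\}}}{G_\tau(z)},\qquad H=H_0-\chi(z)\int H_0(y,x,c)F(dy).$$

Give $(Z,X,C)$ the density $\bar q+H$ with respect to $F\otimes P_X\otimes G$. It is nonnegative by (2). The identities $\int H\,dF=0$ and $\int H\,dP_X=0$ give the marginals, A0 and A1. The identity $\int H\,dG=\Lambda$ gives the conditional law of $Z$.

Finally, $H=0$ on $\{z\le c\}$, and therefore $\int_{z>c}H\,dF=0$. So $H$ affects neither the uncensored nor the censored observations. $\square$

*Proof of Theorem 1.* a) Let $\tilde{\mathbb P}$ be a second law, with index $\theta$. Under A1 the product-limit formula [8] recovers $F$ near zero from the distribution of the data. For small $t$, the nonnegative variable

$$\mathbb P(Z\le t\mid X)-\mathbb P(Y\le t,\delta=1\mid X)$$

and its analogue under $\tilde{\mathbb P}$ therefore both have mean $\int_0^tG\,dF$. Hence

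$$E\big|\mathbb P(Z\le t\mid X)-\tilde{\mathbb P}(Z\le t\mid X)\big|\le2\int_0^tG\,dF=o\Big(\int_0^t\varepsilon\,dF\Big).$$

Also, $\{\mathbb P(Z\le t\mid X)-F(t)\}/\int_0^t\varepsilon\,dF\to\ell(U)$ uniformly. Thus $\ell(U)$ is an $L^1$ limit of functions of $\theta'X$, and Lemma 1 gives $\theta=\theta_0$.

b) Use the link $q(z,u)=q_0(z,u)+1-Eq_0(z,\theta'X)$. Put $\bar q=q_0(z,\theta_0'x)$ and $\Lambda=q(z,\theta'x)-\bar q$. Then $\Lambda$ is centred and $|\Lambda|\le2\sqrt d\,|\theta-\theta_0|\,\varepsilon(z)$. Since $\varepsilon/G_\tau$ is bounded, Lemma 2 applies for $\theta$ near $\theta_0$. $\square$

**Example 1.** Let $F$ and $G$ be uniform on $(0,1)$ and $(0,2)$. Let $b\neq0$ be smooth and supported in $(1/2,1)$, with $\int b=0$. For any $\theta_1\ne\theta_2$ and small $\eta>0$, Lemma 2 with $\tau=1/2$ produces the density

$$1+\eta\,b(z)\big\{\theta_1+4(\theta_2-\theta_1)1_{\{c<1/2\}}\big\}'(x-EX).$$

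Here A0 and A1 hold, A2 fails, and the index is $\theta_2$. The data are distributed exactly as in a model with index $\theta_1$ and fully independent censoring.

## 3. Estimation from the earliest failures

The target is $a'\beta_0$ for a fixed $a\ne0$. Fix $\alpha\in(0,1/2)$ and put $\zeta=\Phi^{-1}(1-\alpha)$. Choose an integer $K\ge3$. Split the sample into two pilot parts of size $n_1=\lfloor n/K\rfloor$ and a main part of size $m=n-2n_1$.

Let $h=n^{-1/2}\log n$. Within a part, the *$\theta$-bins* are the sets $\{i:\ lh\le\theta'X_i<(l+1)h\}$, $l\in\mathbb Z$. Write $A_\theta\varphi(i)$ for the average of $\varphi(X)$ over the bin containing $i$.

*Step 1: the time scale.* In the first part, let $\hat F(t)$ and $\hat G(t)$ be the proportions of subjects with $Y\le t$ and with $\delta=1$ and $\delta=0$, respectively. Set

$$\hat t=\inf\{t:m\hat F(t)\hat G(t)^2\ge1\},\qquad \hat p=\hat F(\hat t),\qquad\hat r=(m\hat p)^{-1/2}.$$

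With $t_0=0$, define for $j=1,\dots,K^2$

$$t_j=\inf\{t:\hat F(t)\ge j\hat p/K\},\qquad I_j=(t_{j-1},t_j],\qquad g_j=\frac1{\hat p\hat r}\int_{I_j}\hat G\,d\hat F.$$

*Step 2: preliminary estimators.* In the second part, let $N_i=\delta_i1_{\{Y_i\le t_K\}}$. Enumerate the monomials in $x$ as $\varphi_1,\varphi_2,\dots$. Let $\tilde\theta=(1,\tilde\beta')'$ minimize

$$D(\theta)=\sum_{l\ge1}2^{-l}\Big|\frac1{n_1\hat p}\sum_iN_i\{\varphi_l(X_i)-A_\theta\varphi_l(i)\}\Big|$$

over the points of $\Theta$ with $\beta\in\hat r\mathbb Z^{d-1}$. Let $\hat\lambda$ minimize, over $\ell\in\mathcal L_M$,

$$\frac1{n_1}\sum_i\ell(\tilde\theta'X_i)^2-\frac2{n_1\hat p}\sum_iN_i\,\ell(\tilde\theta'X_i).\tag{3}$$

*Step 3: weights.* In the main part, put $u_i=\tilde\theta'X_i$. Consider weights $\psi_{ij}\in[-K,K]$, $i\le m$, $j\le K^2$, such that

$$\sum_{i\in B}\psi_{ij}=0\quad\text{for every }\tilde\theta\text{-bin }B\text{ and every }j,\tag{4}$$

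$$\frac1{mK}\sum_{i,j}\psi_{ij}W_i\dot{\hat\lambda}(u_i)=a.\tag{5}$$

Choose them to minimize the convex function

$$L=\zeta\hat\sigma+\frac12\sum_jg_j\big(\max_i\psi_{ij}-\min_i\psi_{ij}\big),\qquad \hat\sigma^2=\frac1{mK}\sum_{i,j}\psi_{ij}^2\hat\lambda(u_i),$$

and call the minimum $\hat L$. The estimator is

$$\hat T=a'\tilde\beta+\hat r^2\sum_{i,j}\psi_{ij}\delta_i1_{\{Y_i\in I_j\}}+\frac{\hat r}2\sum_jg_j\big(\max_i\psi_{ij}+\min_i\psi_{ij}\big),\tag{6}$$

and the confidence interval is $\hat T\pm\hat r\hat L$. Minimizers are chosen measurably. If a step is undefined or infeasible, the interval is $\mathbb R$.

## 4. Main results

Two further conditions are required.

B3: $q_0(z,\cdot)\to\lambda$ uniformly as $z\downarrow0$, and $\mathbb P(\dot\lambda(U)\ne0)>0$.

B4: $G(t)/F(t)^\kappa\to\gamma$ as $t\downarrow0$, for some $\kappa,\gamma\in(0,\infty)$.

Set

$$p_n=(\gamma^2n)^{-1/(2\kappa+1)},\qquad r_n=\gamma p_n^\kappa=(\gamma n^{-\kappa})^{1/(2\kappa+1)}.$$

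Then $np_nr_n^2=1$ and $h=o(r_n)$.

**Remark 1.** The function $\lambda$ is the relative hazard at time zero. If $F$ and $G$ have densities with finite positive limits $f(0)$ and $g(0)$, then $\kappa=1$, $\gamma=g(0)/f(0)$ and $r_n=(\gamma/n)^{1/3}$.

If $C\le t^*$ and $F(t^*)<1$, lifetimes above $t^*$ can be redrawn independently from $F(\cdot\mid Z>t^*)$ without changing the data, the index or A1. After this change, a Cox model with hazard proportional to $e^{bu}$, $b\ne0$, satisfies B2 for large $M$, and B3 with $\lambda(u)\propto e^{bu}$.

A sequence $(P_n)$ of laws of $(X,Z,C)$ is *admissible* if:

- each $P_n$ has marginals $P_X,F,G$ and satisfies A1;
- $P_n$ satisfies (1) with an index $\theta_n\to\theta_0$ and a link $q_n$ such that $q_n(z,\cdot)\in\mathcal L_M$ and $\sup|q_n-q_0|\to0$.

Nothing else is required of the joint law. In particular, any fixed law satisfying (1), A1 and B1–B4 gives a constant admissible sequence.

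We now define the quantity that replaces Fisher information. Let $Q(dx)=\lambda(\theta_0'x)P_X(dx)$ be the covariate law of the earliest failures. Write $Q\varphi$ for an integral and $\|\cdot\|$ for the $L^2(Q)$ norm. Put $\varphi^\circ=\varphi(X)-E(\varphi(X)\mid U)$, which is the same under $Q$ and $P_X$. Define

$$S=W^\circ\,\frac{\dot\lambda(U)}{\lambda(U)},\qquad \mathcal D=\text{the }L^2(Q)\text{ closure of }\{e^\circ:\ e\text{ bounded},\ Qe=0,\ Q|e|\le2\},$$

$$J(v)=\int_0^\infty\operatorname{dist}^2(v'S,\ s^\kappa\mathcal D)\,ds,\qquad J_a=\min_{a'v=1}J(v).\tag{7}$$

The set $s^\kappa\mathcal D$ describes the changes of score that censoring can conceal at the rescaled time $s=F(z)/p_n$. Lemma 4 shows that $0<J_a<\infty$ and that $J$ is homogeneous of degree $2+1/\kappa$. Finally, set

$$\rho_\alpha=\frac12\Big(\frac{4\zeta^2}{J_a}\Big)^{\kappa/(2\kappa+1)}.\tag{8}$$

The larger of the two tail errors of an interval $T\pm R$, based on $n$ observations from $P_n$, is

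$$\operatorname{err}(T,R;P_n)=\max\{P_n(T-a'\beta_n>R),\ P_n(T-a'\beta_n<-R)\}.$$

**Theorem 2.** *Assume B1–B4 and let $0<\rho<\rho_\alpha$. There are two admissible sequences $(P_n^+)$ and $(P_n^-)$, both satisfying A0, such that*

$$\liminf_{n\to\infty}\ \inf_{T}\ \max_\pm\ \operatorname{err}(T,\rho r_n;P_n^\pm)>\alpha.$$

*The infimum is over all estimators, including those that know $P_X$, $F$ and $G$.*

**Theorem 3.** *Assume B1–B4.*

*a) For every $K\ge3$ and every admissible sequence, $\tilde\theta-\theta_n=O_{\mathbb P}(r_n)$ and*

$$\limsup_{n\to\infty}\operatorname{err}(\hat T,\hat r\hat L;P_n)\le\alpha.$$

*b) For every $\rho>\rho_\alpha$ there is $K_0$, which may depend on $P_0$, $a$ and $\alpha$, such that for every $K\ge K_0$ and every admissible sequence,*

$$P_n(\hat r\hat L\le\rho r_n)\to1.$$

Thus $\rho_\alpha r_n$ is the exact local asymptotic minimax half-length under A1. Adding A0 improves neither the rate nor the constant. The next result shows that root-$n$ consistency under fully independent censoring is incompatible with keeping the rate $r_n$ along all admissible sequences.

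**Theorem 4.** *Assume B1–B4, and let $T_n-a'\beta_0=o_{\mathbb P}(r_n)$ under $P_0$. Then $|T_n-a'\beta_n|/r_n\to\infty$ in probability along some admissible sequence satisfying A0.*

## 5. An explicit case

Suppose that $W^\circ$ is symmetric about zero given $U$. For $2s^\kappa<Q|v'S|$, define $b>0$ by $Q(|v'S|-b)_+=2s^\kappa$. Let $\xi$ be $v'S$ clipped to $[-b,b]$, and put $\pi=v'S-\xi$.

By symmetry, $\xi=\xi^\circ$ and $\pi\in s^\kappa\mathcal D$. Moreover, $Q(\xi\pi)=2bs^\kappa$ is the largest inner product of $\xi$ with an element of $s^\kappa\mathcal D$. So $\pi$ is the projection of $v'S$ on that set. For $\kappa=1$, changing variables from $s$ to $b$ gives

$$J(v)=\frac12\int_0^\infty Q\{\min(|v'S|,b)^2\}\;Q(|v'S|>b)\,db.$$

For example, let $X$ be uniform on $[-1,1]^2$, with $\beta_0=0$, $a=1$ and $\lambda(u)\propto e^u$. Then $S=W$ and

$$J_a=\frac12\int_0^1\Big(b^2-\frac23b^3\Big)(1-b)\,db=\frac1{40}.$$

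The minimax half-length is therefore asymptotic to $(20\gamma\zeta^2/n)^{1/3}$.

## 6. Conclusions

Under B1–B4, assumptions A2 and A3 of [15] can both be dropped without losing consistent estimation of the index. The price is the rate $r_n$, with the constant (8), and independence of censoring and covariates does not reduce it. Discrete or unbounded covariates are not covered here.

The positive result concerns the score, and it does not extend to the default probability. Apply Lemma 2 with $\bar q=q_0(z,\theta_0'x)$ and $\Lambda=\eta b(z)(\theta_0'x-EU)$, where $\eta$ is small and $b$ is bounded, vanishes on $(0,\tau]$ and has $F$-mean zero. This changes the conditional distribution of $Z$ while leaving both the index and the distribution of the data unchanged.

## Appendix A. Proofs of Theorems 2 and 4

Conditions B1–B4 are assumed in both appendices.

**Proof of Theorem 2.** Fix $\rho_1\in(\rho,\rho_\alpha)$. By (8) and homogeneity, there is $v$ with $a'v=\rho_1$ and $J(2v)<4\zeta^2$. The integrand in (7) is bounded and nonincreasing in $s$. Hence, for small $\eta>0$ and a fine partition $0=s_0<\dots<s_\nu$ with $s_\nu^\kappa\ge M^2\sqrt d\,|v|$, there are bounded functions $e_j$, with $e_1=0$, such that

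$$Qe_j=0,\qquad Q|e_j|\le2(1-\eta)s_{j-1}^\kappa,\qquad\sum_j(s_j-s_{j-1})\|2v'S-e_j^\circ\|^2<4\zeta^2.$$

Set $e_j^\pm=\max(\pm e_j,0)-Q|e_j|/2$. These functions have $Q$-mean zero, are at least $-(1-\eta)s_{j-1}^\kappa$, and satisfy $e_j^+-e_j^-=e_j$.

Smooth functions are dense in $L^2$ of the law of $U$. We can therefore choose $k_j^\pm\in C^2(\mathcal U)$ so that

$$\xi_j^\pm=\pm v'W\dot\lambda(U)/\lambda(U)+k_j^\pm(U)-e_j^\pm(X)$$

has $Q$-mean zero and is as close as desired to $\pm v'S-(e_j^\pm)^\circ$. In particular, we can arrange that

$$\omega^2:=\sum_j(s_j-s_{j-1})\|\xi_j^+-\xi_j^-\|^2<4\zeta^2.$$

Lemma 3 below gives admissible sequences $P_n^\pm$ satisfying A0, with $\beta_n^\pm=\beta_0\pm r_nv$, and functions $V_n^\pm$. Their data can be generated by drawing $(X,Z)$ with density $q_0+V_n^\pm$ and then censoring independently. Testing between them is thus at least as hard as testing between these two uncensored laws.

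Under $P_0$, the variables $V_n^\pm(Z,X)/q_0(Z,U)$ have mean zero and are uniformly $o(1)$. By (9) and $np_nr_n^2=1$, their covariance matrix multiplied by $n$ tends to the Gram matrix of $\xi^+$ and $\xi^-$ in $L^2(ds\otimes Q)$. Expanding the logarithm shows that the two uncensored log-likelihood ratios $\log\mathcal R_n^\pm$ with respect to $P_0$ are jointly asymptotically normal. The limit has that covariance matrix, and its means are minus half the variances. By Fatou's lemma,

$$\liminf E_{P_0}\min(\mathcal R_n^+,\mathcal R_n^-)\ge2\Phi(-\omega/2)>2\alpha.$$

For any $T$, the expectation on the left is a lower bound for $P_n^-(T\ge a'\beta_0)+P_n^+(T<a'\beta_0)$. Since $a'\beta_n^\pm=a'\beta_0\pm\rho_1r_n$ and $\rho_1>\rho$, the theorem follows. $\square$

**Proof of Theorem 4.** For each integer $k$, apply Lemma 3 with $a'v=k$, $\nu=1$ and a suitable constant function $k_1$. The expansion above and Le Cam's first lemma show that the resulting data laws are contiguous to those under $P_0$. So $T_n=a'\beta_0+o_{\mathbb P}(r_n)$, while $a'\beta_n=a'\beta_0+kr_n$. Now let $k$ increase with $n$ slowly enough that admissibility and $P_n(|T_n-a'\beta_0|>r_n)\to0$ are both retained. $\square$

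**Lemma 3.** *Let $v\in\mathbb R^{d-1}$, $\eta\in(0,1)$ and $0=s_0<\dots<s_\nu$, with $s_\nu^\kappa\ge M^2\sqrt d\,|v|$. Let $k_j\in C^2(\mathcal U)$, and let $e_j$ be bounded, with $e_1=0$, $Qe_j=0$ and $e_j\ge-(1-\eta)s_{j-1}^\kappa$. Suppose that*

$$\xi_j=v'W\dot\lambda(U)/\lambda(U)+k_j(U)-e_j(X)$$

*has $Q$-mean zero. Let $k(s,\cdot)$, $e(s,\cdot)$ and $\xi(s,\cdot)$ equal $k_j$, $e_j$ and $\xi_j$ on $(s_{j-1},s_j]$, and zero for $s>s_\nu$.*

*Then there is an admissible sequence satisfying A0, with $\beta_n=\beta_0+r_nv$ for large $n$. Its data are distributed as under fully independent censoring with conditional $F$-density $q_0(z,\theta_0'x)+V_n(z,x)$. Here $V_n$ is centred and, uniformly in $(z,x)$, with $s=F(z)/p_n$,*

$$V_n(z,x)=\begin{cases}r_n\lambda(\theta_0'x)\xi(s,x)+o(r_n),&s\le s_\nu,\\ O(r_np_n),&s>s_\nu.\end{cases}\tag{9}$$

*Proof.* Define

$$\tilde q_n(z,u)=q_0(z,u)+r_n\lambda(u)\Big\{k(s,u)-p_n\int_0^{s_\nu}k(y,u)\,dy\Big\},$$

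$$q_n(z,u)=\tilde q_n(z,u)+1-E\tilde q_n(z,\theta_n'X).$$

For large $n$, the link $q_n$ has both normalizations and lies in $\mathcal L_M$. Also $\sup|q_n-q_0|=O(r_n)$.

The function $\Delta_n=q_n(z,\theta_n'x)-q_0(z,\theta_0'x)$ is centred. Write $\lambda$ for $\lambda(\theta_0'x)$. A Taylor expansion, B2, B3 and $Q(\xi+e)=0$ give, uniformly,

$$\Delta_n=r_n\lambda(\xi+e)+o(r_n)\quad(s\le s_\nu),\qquad|\Delta_n|\le(M\sqrt d\,|v|+o(1))r_n\quad(s>s_\nu).$$

Set

$$V_n^0=(\Delta_n-r_n\lambda e)1_{\{s\le s_\nu\}},\qquad V_n=V_n^0-\chi\int V_n^0\,dF,\qquad\Lambda_n=\Delta_n-V_n.$$

Because $Qe=0$, both $V_n$ and $\Lambda_n$ are centred. Since $\int V_n^0\,dF=O(r_np_n)$, (9) holds. It remains to check the conditions of Lemma 2 for $\Lambda_n$ and $\bar q=q_0+V_n\ge2/M-o(1)$.

On $\{s\le s_\nu\}$, for large $n$, we have $\Lambda_n=r_n\lambda e$ and $\bar q=\lambda+o(1)$. By B4, $G_\tau(z)=r_ns^\kappa(1+o(1))$ uniformly on this set. Hence $\bar q+\Lambda_n/G_\tau\ge\eta\lambda-o(1)$. The ratio $\Lambda_n/G_\tau$ is bounded uniformly in $n$ because $e_1=0$.

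On $\{s>s_\nu\}$, monotonicity gives $G_\tau\ge r_ns_\nu^\kappa(1-o(1))$. Hence $|\Lambda_n|/G_\tau\le1/M+o(1)$.

Finally, $\sup_x|\Lambda_n(z,x)|/G_\tau(z)\to0$ for each fixed $z$. By dominated convergence the integral in (2) tends to zero uniformly in $x$. So Lemma 2 applies for large $n$. For the remaining $n$, take $P_n=P_0$. $\square$

## Appendix B. Proof of Theorem 3

The proof uses Lemmas 4–7, which follow it. Write $\operatorname{osc}$ for the essential supremum minus the essential infimum, and put $\gamma_j=\int_{(j-1)/K}^{j/K}s^\kappa ds$.

**Proof of a).** The rate of $\tilde\theta$ is given by Lemma 7. Let $\mathcal G$ be generated by the pilot parts and the covariates of the main part. The weights are $\mathcal G$-measurable, and we may work on the event that they exist. Consider the uncensored sum

$$\Sigma_n=\hat r^2\sum_{i,j}\psi_{ij}1_{\{Z_i\in I_j\}}.$$

Let $\lambda_{nj}\in\mathcal L_M$ be the $F$-average of $q_n(z,\cdot)$ over $I_j$. It tends to $\lambda$ in $C^1$, in probability, and $P_n(Z_i\in I_j\mid\mathcal G)=F(I_j)\lambda_{nj}(\theta_n'X_i)$. Lemmas 6 and 7 give $\hat r^2F(I_j)=(1+o_{\mathbb P}(1))/(mK)$ and, uniformly in $i$,

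$$\lambda_{nj}(\theta_n'X_i)=\lambda_{nj}(u_i)+(\beta_n-\tilde\beta)'W_i\dot{\hat\lambda}(u_i)+o_{\mathbb P}(r_n).$$

The first term varies by at most $Mh$ within a bin. By (4), it contributes $O_{\mathbb P}(h)=o_{\mathbb P}(r_n)$ to the conditional mean of $\Sigma_n$. Using (5) for the second term, we obtain

$$E(\Sigma_n\mid\mathcal G)=a'(\beta_n-\tilde\beta)+o_{\mathbb P}(r_n).$$

Since the $I_j$ are disjoint and have probabilities tending to zero,

$$\operatorname{Var}(\Sigma_n\mid\mathcal G)=\hat r^2(\hat\sigma^2+o_{\mathbb P}(1)).$$

By (5) and the Cauchy–Schwarz inequality, $\hat\sigma^2\ge|a|^2/(KdM^3)$. Given $\mathcal G$, the contributions of the subjects to $\Sigma_n$ are independent and bounded by $K\hat r^2$. The Berry–Esseen theorem shows that the conditionally standardized sum $\mathcal N_n$ is asymptotically standard normal given $\mathcal G$.

The sum in (6) differs from $\Sigma_n$ by the contributions of the hidden failures. Let $H_j=\#\{i:C_i<Z_i\in I_j\}$. By A1, given the pilot parts only, $H_j$ is binomial with parameters $m$ and $\int_{I_j}G\,dF$. By Lemma 6 its mean is $(\gamma_j+o_{\mathbb P}(1))/r_m$, so $\hat rH_j=g_j+o_{\mathbb P}(1)$.

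Whichever subjects are hidden, their total contribution lies between

$$\hat r^2\sum_jH_j\min_i\psi_{ij}\qquad\text{and}\qquad\hat r^2\sum_jH_j\max_i\psi_{ij}.$$

Up to $o_{\mathbb P}(r_n)$, the last term of (6) is the midpoint of this range. Therefore

$$\hat T-a'\beta_n=\hat r\{\hat\sigma\mathcal N_n+b_n+o_{\mathbb P}(1)\},\qquad|b_n|\le\hat L-\zeta\hat\sigma.$$

Each tail error is thus at most $1-\Phi(\zeta)+o(1)=\alpha+o(1)$. $\square$

**Proof of b).** It suffices to exhibit good feasible weights. Let $\phi_j=\psi^*_{j/K}$, with $\psi^*$ from Lemma 4, and write $A=A_{\tilde\theta}$.

Lemma 5 with $\mu=0$ gives $m^{-1}\sum_i|A\phi_j(i)|\to0$ in probability, and the same holds for the components of $S$. Choose $\eta_n\to0$ so slowly that the proportion of $i$ with $|A\phi_j(i)|>\eta_n$ tends to zero in probability. Put

$$\psi^0_{ij}=\{\phi_j(X_i)-A\phi_j(i)\}1_{\{|A\phi_j(i)|\le\eta_n\}}.$$

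These weights satisfy (4), since the indicator is constant on bins. As $Q\phi_j=0$, their range over $i$ is at most $\operatorname{osc}\phi_j+2\eta_n$. By Lemma 7 and the law of large numbers, their value of $\hat\sigma^2$ tends to $K^{-1}\sum_j\|\phi_j\|^2$, and the left side of (5) tends to $a_K=K^{-1}\sum_jQ(\phi_jS)$.

To satisfy (5) exactly, use

$$\psi_{ij}=\psi^0_{ij}+1_{\{j\le K\}}\,y_n'\{S(X_i)-AS(i)\}.$$

This preserves (4). It adds $\Gamma_ny_n$ to the left side of (5), where $\Gamma_n\to\Gamma=Q(SS')$ in probability. The matrix $\Gamma$ is nonsingular by Lemma 1. So, with probability tending to one, (5) has a solution $y_n=\Gamma^{-1}(a-a_K)+o_{\mathbb P}(1)$.

By Lemma 4, the Riemann sums $a_K$ tend to $a$ as $K\to\infty$. For large $K$ the weights therefore lie in $[-K,K]$ with probability tending to one, and

$$\hat L\le\zeta\Big(\frac1K\sum_j\|\phi_j\|^2\Big)^{1/2}+\frac12\sum_j\gamma_j\operatorname{osc}\phi_j+c_0|a-a_K|+o_{\mathbb P}(1),$$

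where $c_0$ depends neither on $K$ nor on the admissible sequence. By (10), the deterministic part tends to $\rho_\alpha$ as $K\to\infty$. Finally, $\hat r/r_n\to(1-2/K)^{-\kappa/(2\kappa+1)}$ in probability, and this factor tends to one. $\square$

**Lemma 4.** *The function $J$ is homogeneous of degree $2+1/\kappa$, and $0<J_a<\infty$. There are uniformly bounded functions $\psi^*_s=(\psi_s^*)^\circ$, $s>0$, vanishing for large $s$, such that $s\mapsto\psi_s^*\in L^2(Q)$ and $s\mapsto\operatorname{osc}\psi_s^*$ are continuous and*

$$\int_0^\infty Q(\psi^*_sS)\,ds=a,\qquad\zeta\Big(\int_0^\infty\|\psi_s^*\|^2ds\Big)^{1/2}+\frac12\int_0^\infty s^\kappa\operatorname{osc}\psi^*_s\,ds=\rho_\alpha.\tag{10}$$

*Proof.* The set $\mathcal D$ is closed, convex and symmetric. The integrand in (7) is at most $\|v'S\|^2$ and vanishes when $2s^\kappa\ge Q|v'S|$. For $v\ne0$ it is positive at small $s$, because $v'S\ne0$ by Lemma 1 and every element of $\mathcal D$ has $L^1(Q)$ norm at most 4. Homogeneity follows by rescaling $s$.

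Let $\pi_s$ be the projection of $v'S$ on $s^\kappa\mathcal D$, and put $\xi_s=v'S-\pi_s$. The squared distance to a closed convex set is continuously differentiable, with gradient twice the residual. Hence

$$\nabla J(v)=2\int_0^\infty Q(\xi_sS)\,ds.$$

In particular $J$ is continuous and coercive, so $J_a$ is attained and positive.

If $\xi=\xi^\circ$, the supremum of its inner products with elements of $\mathcal D$ equals $\operatorname{osc}\xi$. Indeed, $Q(\xi e^\circ)=Q(\xi e)\le\operatorname{osc}\xi$, and the bound is approached by functions of the form $e=1_{B_1}/Q(B_1)-1_{B_2}/Q(B_2)$. The projection inequality now yields

$$s^\kappa\operatorname{osc}\xi_s=Q(\xi_s\pi_s)\le Q(v'S\,\pi_s)\le s^\kappa\operatorname{osc}(v'S).\tag{11}$$

Since $Q\xi_s=0$, the functions $\xi_s$ are uniformly bounded. The formula $\pi_s=s^\kappa\operatorname{Proj}_{\mathcal D}(s^{-\kappa}v'S)$ and the equality in (11) give the continuity claims.

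Take $v$ to minimize $J$ subject to $a'v=2\rho_\alpha$. By (8), $\int\|\xi_s\|^2ds=4\zeta^2$. The Lagrange condition gives $\int Q(\xi_sS)\,ds=ca$ for some scalar $c$, and $c>0$ because $v'\nabla J(v)=(2+1/\kappa)J(v)$. By (11),

$$\int s^\kappa\operatorname{osc}\xi_s\,ds=\int Q(\xi_s\,v'S)\,ds-\int\|\xi_s\|^2ds=2c\rho_\alpha-4\zeta^2.$$

Thus $\psi_s^*=\xi_s/c$ satisfies (10). $\square$

Since $P_X$ does not depend on $n$, the covariates in each part may be realized as an initial segment of one i.i.d. sequence.

**Lemma 5.** *Let $\varphi$ be bounded and measurable, and consider a part of size $n'$. Almost surely, for every sequence $\theta^{(n)}\to\theta^*$ in $\Theta$ and every continuous $\mu$,*

$$\limsup_n\frac1{n'}\sum_i\big|A_{\theta^{(n)}}\varphi(i)-\mu(\theta^{*\prime}X_i)\big|\le E\big|E(\varphi(X)\mid\theta^{*\prime}X)-\mu(\theta^{*\prime}X)\big|.$$

*Proof.* Empirical means over a uniformly bounded, suitably measurable VC class converge uniformly at rate $o(n^{-1/2}\log n)$ almost surely [11, Theorem II.37]. Apply this to $1_B$ and $\varphi1_B$, where $B$ ranges over all slabs.

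Let $B_l=\{x:lh\le\theta^{(n)\prime}x<(l+1)h\}$. By uniform continuity of $\mu$ on compact sets, the average in the statement equals

$$\sum_l\Big|\frac1{n'}\sum_i\{\varphi(X_i)-\mu(lh)\}1_{B_l}(X_i)\Big|+o(1).$$

There are $O(1/h)$ terms, so replacing empirical means by expectations costs $o(1)$. Let $f$ be the density of $X$ multiplied by $\varphi(x)-\mu(\theta^{*\prime}x)$. The resulting sum is at most

$$\int\Big|\int f(u-\beta^{(n)\prime}w,w)\,dw\Big|\,du+o(1).$$

Shears act continuously on $L^1(\mathbb R^d)$. The integral therefore tends to its value at $\beta^*$, which is the asserted bound. $\square$

**Lemma 6.** *Along every admissible sequence, in probability,*

$$\frac{\hat p}{p_m}\to1,\qquad\frac{\hat r}{r_m}\to1,\qquad\frac{F(t_j)}{p_m}\to\frac jK,\qquad g_j\to\gamma_j,\qquad\frac1{p_mr_m}\int_{I_j}G\,dF\to\gamma_j.$$

*Proof.* If $F(t)=sp_m$ with $s>0$ fixed, then A1 and B4 give

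$$E\hat F(t)=\int_0^t(1-G)\,dF\sim sp_m,\qquad E\hat G(t)=\int_0^t(1-F)\,dG\sim s^\kappa r_m.$$

The corresponding counts are binomial with diverging means. So $\hat F(t)/p_m\to s$ and $\hat G(t)/r_m\to s^\kappa$ in probability. By monotonicity, this holds uniformly for bounded $s$. In particular $m\hat F(t)\hat G(t)^2\to s^{2\kappa+1}$. The first three claims follow by inversion, and the last two by Riemann sums. $\square$

**Lemma 7.** *Along every admissible sequence, $\tilde\theta-\theta_n=O_{\mathbb P}(r_n)$. Moreover, $\hat\lambda(\tilde\theta'x)\to\lambda(\theta_0'x)$ and $\dot{\hat\lambda}(\tilde\theta'x)\to\dot\lambda(\theta_0'x)$ in probability, uniformly on the support of $P_X$.*

*Proof.* Condition on the first part. By a subsequence argument, its outputs may be treated as deterministic sequences with the limits in Lemma 6.

Let $N_i^*=1_{\{Z_i\le t_K\}}$. Then $E(N_i^*\mid X_i)=F(t_K)\lambda_n(\theta_n'X_i)$, where $\lambda_n\in\mathcal L_M$ and $\lambda_n\to\lambda$ in $C^1$. Let $\bar D$ be the criterion $D$ with $N_i$ replaced by this conditional mean. Then

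$$|D(\theta)-\bar D(\theta)|\le R_n+\mathcal E_n(\theta),\qquad R_n=\frac2{n_1\hat p}\sum_i(N_i^*-N_i),$$

where $\mathcal E_n$ is the criterion $D$ with $N_i$ replaced by $N_i^*-E(N_i^*\mid X_i)$.

By A1, $ER_n=O(r_n)$. Given the covariates, each sum in $\mathcal E_n$ has independent centred terms bounded by 2, with total variance $O(np_n)$. The inequalities of Rosenthal and Minkowski give

$$\sup_\theta E\,\mathcal E_n(\theta)^{2d}=O(r_n^{2d}).\tag{12}$$

The function $\lambda_n(\theta'X_i)$ varies by at most $Mh$ within a $\theta$-bin. Thus, uniformly in $\theta$,

$$\bar D(\theta)=\frac{F(t_K)}{\hat p}\sum_l2^{-l}\Big|\frac1{n_1}\sum_i\{\lambda_n(\theta_n'X_i)-\lambda_n(\theta'X_i)\}\{\varphi_l(X_i)-A_\theta\varphi_l(i)\}\Big|+O(h).\tag{13}$$

Evaluating $D$ at a grid point nearest to $\theta_n$ shows that $D(\tilde\theta)=O_{\mathbb P}(r_n)$.

Next we claim that, almost surely,

$$\liminf_n\ \min_{|\theta-\theta_n|\ge r_n}\frac{\bar D(\theta)}{|\theta-\theta_n|}>0,\tag{14}$$

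where the minimum is over grid points. Otherwise the ratio tends to zero along a subsequence $\theta^{(n)}\to\theta^*$ for which $(\beta_n-\beta^{(n)})/|\beta_n-\beta^{(n)}|\to v$. The functions $\{\lambda_n(\theta_n'x)-\lambda_n(\theta^{(n)\prime}x)\}/|\theta_n-\theta^{(n)}|$ then converge uniformly to

$$g(x)=\begin{cases}\{\lambda(\theta_0'x)-\lambda(\theta^{*\prime}x)\}/|\theta_0-\theta^*|,&\theta^*\ne\theta_0,\\ v'w\,\dot\lambda(\theta_0'x),&\theta^*=\theta_0.\end{cases}$$

Almost surely, Lemma 5 holds for all monomials and the empirical covariate law converges weakly to $P_X$. Choose $\mu$ in Lemma 5 to approximate $E(\varphi_l(X)\mid\theta^{*\prime}X)$ in $L^1$. Then (13) and $h=o(r_n)$ imply

$$E\big[g(X)\{\varphi_l(X)-E(\varphi_l(X)\mid\theta^{*\prime}X)\}\big]=0\quad\text{for every }l.$$

Polynomials are dense in $L^2(P_X)$, so $g(X)$ is a function of $\theta^{*\prime}X$. This contradicts Lemma 1 and proves (14).

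It follows that there are constants $c_1,c_2>0$ such that, outside an event of arbitrarily small probability and for large $n$, the minimum in (14) exceeds $2c_1$ and $D(\tilde\theta)+R_n\le c_2r_n$. For $t\geq\max(1,c_2/c_1)$, the inequality $|\tilde\theta-\theta_n|>tr_n$ then forces $\mathcal E_n(\tilde\theta)\ge c_1|\tilde\theta-\theta_n|$. By (12), Markov's inequality and a union bound over the $(d-1)$-dimensional grid, this has probability at most a constant times

$$\sum_{|\theta-\theta_n|>tr_n}\Big(\frac{r_n}{|\theta-\theta_n|}\Big)^{2d}=O(t^{-d-1}).$$

This proves the rate.

The same decomposition shows that $(n_1\hat p)^{-1}\sum_iN_i\varphi(X_i)\to Q\varphi$ in probability for each bounded $\varphi$. The functions $x\mapsto\ell(\theta'x)$, with $(\ell,\theta)\in\mathcal L_M\times\Theta$, form a compact set in the uniform norm. Hence (3) converges in probability, uniformly in $\ell$, to

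$$E\{\ell(U)-\lambda(U)\}^2-E\lambda(U)^2.$$

Every minimizer of this limit over $\mathcal L_M$ agrees with $\lambda$ on the support of $U$. That support has no isolated points, so the derivatives also agree there. Compactness of $\mathcal L_M$ in $C^1$ and consistency of $\tilde\theta$ give the remaining claims. $\square$
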